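# A short proof of the error expansion for a log-density bandwidth selector

Claude

*Autonomous unpublished manuscript*

**Keywords:** Delta method; Kernel smoothing; Local bandwidth; Mean squared error; Smooth cross-validation

**Abstract.** The approximate smooth cross-validation bandwidth for estimating a log-density at a point is considered. A short, self-contained proof is given of Hazelton and Cox's expansion of its relative mean squared error. One deterministic inequality compares the relative error with a sample mean, whose squared bias and variance are the two terms of the expansion. The density is assumed positive with non-zero Laplacian at the point, and four times boundedly differentiable nearby. The kernel is a radially symmetric density with four moments and four bounded derivatives. In addition, either the smoothness of the density must be global or the kernel must satisfy a mild tail condition. It is shown that the published statement is false without some such addition.

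## 1. Introduction

Estimates of a log-density are needed in entropy estimation (Hall and Morton, 1993), in the study of relative risk (Kelsall and Diggle, 1995) and in likelihood inference from simulated data (Diggle and Gratton, 1984). When they are obtained by kernel smoothing, their quality depends heavily on the bandwidth. One way to choose it is to minimize the error that would be incurred if a pilot estimate were the true density. This is the principle behind the smoothed bootstrap (Faraway and Jhun, 1990) and smooth cross-validation (Hall et al., 1992). Pilot-based rules for estimation at a single point were studied by Hall (1993) and Hazelton (1996).

Hazelton and Cox (2016) carried the principle over to the log scale. Their main result (their Theorem 2) gives the leading terms of the relative mean squared error of the selected bandwidth, and so determines the best pilot. Their argument, the only one we know for this result, follows the usual route for such problems (e.g. Hall and Marron, 1987; Duong and Hazelton, 2005). The selector is approximated in probability by a Newton step, and the mean and variance of a squared derivative estimate are then expanded. The passage from approximation in probability to approximation of moments is left unproved.

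In this paper we give a simpler argument that also supplies that passage. We factorize the derivative of the criterion, so that the minimizer can be read off directly. The outcome is an inequality valid for every sample, after which only moments of sample means are needed. The observation that boundedness turns a local Taylor expansion into an expansion of moments is classical (Cramér, 1946, Section 27.7; see also Oehlert, 1992). Here the boundedness comes from the search interval.

Notation is set out in Section 2 and the theorem is stated in Section 3. It has the published constants, holds in every dimension, and allows a wider range of pilot bandwidths. The published regularity conditions need two repairs, however. A condition must limit the influence of distant observations, and for $d\ge2$ the density must be four times differentiable rather than merely possess partial derivatives. Counterexamples show that neither repair can be omitted.

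## 2. Kernel estimation of a log-density

Suppose that $x_1,\dots,x_n$ are independent with density $f$ on $\mathbb R^d$, and fix a point $x$. For a kernel $K$ write $K_h(y)=h^{-d}K(y/h)$ and

$$\hat f_h(y)=\frac1n\sum_{i=1}^nK_h(y-x_i).$$

Hazelton and Cox (2016) estimate $\log f(x)$ by $\log(\hat f_h(x)+e^{-n})$. With $R(g)=\int g^2$ and $\nabla^2$ the Laplacian, the target bandwidth is

$$h_{as}=\left(\frac{d\,R(K)f(x)}{n\,(\nabla^2f(x))^2}\right)^{1/(d+4)}. \tag{1}$$

This minimizes the usual asymptotic mean squared error, but for our purposes (1) is just a definition. It presupposes that $\nabla^2f(x)\ne0$.

## 3. The approximate smooth cross-validation selector

### 3.1. Method and theory

Given a pilot bandwidth $\lambda$, the criterion is

$$\mathsf{ASCV}(h)=\left(\log\frac{\hat f_\lambda*K_h(x)+e^{-n}}{\hat f_\lambda(x)}\right)^2+\frac{R(K)}{\hat f_\lambda(x)\,nh^d}, \tag{2}$$

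where $*$ is convolution. The selector $\hat h$ is any measurable minimizer of (2) over

$$I_n=[\gamma n^{-1/(d+4)},\ \gamma^{-1}n^{-1/(d+4)}].$$

The constant $\gamma>0$ is taken small enough that $h_{as}$ is interior to $I_n$. If $\hat f_\lambda(x)=0$, then $\hat h$ may be any point of $I_n$.

**Theorem 1.** *Suppose that the following hold.*

(C1) *The kernel $K$ is a radially symmetric density whose partial derivatives of order at most four are bounded, with $\int\|u\|^2K(u)\,du=d$ and $\int\|u\|^4K(u)\,du<\infty$.*

(C2) *Near $x$, the density $f$ is four times differentiable with bounded derivatives. Also $f(x)>0$ and $\nabla^2f(x)\neq0$.*

(C3) *$\lambda\to0$ and $n\lambda^{d+4}\to\infty$.*

(C4) *Either* (a) *$f$ is bounded and has the smoothness in* (C2) *on all of $\mathbb R^d$, or* (b) *for $j=0,1,2$, the partial derivatives of $K$ of order $j$ are $O(\|u\|^{-d-4-j})$ as $\|u\|\to\infty$.*

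*Then, with $\Theta(x)=\nabla^2\nabla^2f(x)$,*

$$\mathsf E\left[\left(\frac{\hat h-h_{as}}{h_{as}}\right)^2\right]=\frac1{(d+4)^2}\left[\lambda^4\left(\frac{\Theta(x)}{\nabla^2f(x)}-\frac{\nabla^2f(x)}{2f(x)}\right)^2+\frac{4f(x)}{(\nabla^2f(x))^2}\frac{R(\nabla^2K)}{n\lambda^{d+4}}\right]+o\left(\lambda^4+\frac1{n\lambda^{d+4}}\right). \tag{3}$$

See Appendix A for the proof.

Condition (C3) includes the range treated by Hazelton and Cox, namely $\lambda=\alpha n^\beta$ with $-1/(d+6)<\beta<-1/(d+10)$. The plus sign in the remainder of (3) is missing from their printed statement, but their Eqs. (B.5) and (B.6) show that it is intended. Their two corollaries follow at once.

**Corollary 1.** *In the setting of Theorem 1, if $2\Theta(x)f(x)\ne(\nabla^2f(x))^2$, the leading part of* (3) *is smallest at*

$$\lambda_0=\left[\frac{4(d+4)f(x)^3R(\nabla^2K)}{n\,\{2\Theta(x)f(x)-(\nabla^2f(x))^2\}^2}\right]^{1/(d+8)}.$$

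**Corollary 2.** *In the setting of Theorem 1, if $\lambda\propto n^{-1/(d+8)}$, then $\hat h/h_{as}-1=O_p(n^{-2/(d+8)})$.*

### 3.2. The regularity conditions

Condition (C4) is absent from the published theorem. Alternative (a) asks nothing further of $K$. Alternative (b) asks nothing further of $f$, and it holds for the Gaussian kernel and for every compactly supported or multivariate $t$ kernel satisfying (C1).

The published theorem also words the smoothness of $f$ in terms of bounded partial derivatives. For $d=1$ this is the same as the smoothness in (C2). For $d\geq2$ we read it as differentiability in the usual total sense, without requiring the fourth derivatives to be continuous.

**Proposition 1.** *Even for pilots in the published range,* (3) *can fail* (i) *if* (C4) *is deleted, or* (ii) *if differentiability in* (C2) *is weakened to the existence of bounded partial derivatives.*

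The examples are in Appendix B, and play no part in the proof of Theorem 1. We do not claim that (C4) is the weakest possible repair.

## 4. Discussion

The proof shows that $-(d+4)(\hat h/h_{as}-1)$ agrees, up to a negligible mean square error, with the sample mean

$$2\,\frac{\nabla^2\hat f_\lambda(x)}{\nabla^2f(x)}-\frac{\hat f_\lambda(x)}{f(x)}-1.$$

This is the linear part of the bracket in Eq. (B.4) of Hazelton and Cox (2016). Reaching it directly removes the Newton step, together with the second derivative of the criterion and the prior consistency of $\hat h$ on which that step depends. It also removes the expansions of the mean and variance of $(\nabla^2\hat f_\lambda(x))^2$.

Because the comparison holds for every sample, no exceptional event has to be estimated. Because its error involves an integral over bandwidths rather than a supremum, no maximal inequality is needed either.

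## Appendix A. Proof of Theorem 1

Write $a=f(x)$, $b=\nabla^2f(x)$, $\Theta=\Theta(x)$ and $\rho=\hat h/h_{as}-1$. Let $H=\gamma^{-1}n^{-1/(d+4)}$, so that $I_n=[\gamma^2H,H]$. The data enter (2) only through the even, twice continuously differentiable function

$$F(s)=\int\hat f_\lambda(x-su)K(u)\,du .$$

Indeed $F(h)=\hat f_\lambda*K_h(x)$ and $F(0)=\hat f_\lambda(x)$. Since $\int uu^{\mathsf T}K(u)\,du$ is the identity matrix, $F''(0)=\nabla^2\hat f_\lambda(x)$. Put

$$A=\frac{F(0)}a-1,\qquad B=\frac{F''(0)}b-1,\qquad W=\frac1H\int_0^H|F''(s)-F''(0)|\,ds,$$

and $\varepsilon=A^2+B^2+W+H^2$.

**Lemma 1.** *There is a constant $C$, depending only on $a,b,d,\gamma$ and $R(K)$, such that for every sample*

$$|(d+4)\rho+2B-A|\le C\varepsilon .$$

**Proof.** We have $|\rho|\le\gamma^{-2}$ and $|2B-A|\le3\sqrt\varepsilon$. By enlarging $C$, we may therefore assume that $\varepsilon$ is below a small fixed constant.

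As $F'(0)=0$, integration gives, for $h\in I_n$,

$$|F'(h)-hF''(0)|\le HW,\qquad |F(h)-F(0)-\tfrac12h^2F''(0)|\le hHW.$$

Also $H\le\gamma^{-2}h$ and $e^{-n}=O(H^4)$. Using $1+t=e^{t+O(t^2)}$, we obtain, uniformly on $I_n$,

$$F(0)=ae^{A+O(\varepsilon)},\qquad F'(h)=bh\,e^{B+O(\varepsilon)},\qquad F(h)+e^{-n}-F(0)=\tfrac12bh^2e^{B+O(\varepsilon)}.$$

Let $L(h)$ be the logarithm in (2). Since $h^2\le\varepsilon$ and $\log(1+t)=te^{O(t)}$,

$$L(h)=\frac{bh^2}{2a}e^{B-A+O(\varepsilon)},\qquad L'(h)=\frac{F'(h)}{F(h)+e^{-n}}=\frac{bh}{a}e^{B-A+O(\varepsilon)}.$$

Differentiating (2) exactly and using (1), we find

$$\mathsf{ASCV}'(h)=\frac{d\,R(K)}{nF(0)h^{d+1}}\left\{\left(\frac h{h_{as}}\right)^{d+4}e^{2B-A+O(\varepsilon)}-1\right\}.$$

At the left and right ends of $I_n$, the ratio $h/h_{as}$ takes fixed values below and above one. For small $\varepsilon$ the derivative is thus negative at the left end and positive at the right. Every minimizer is therefore interior, and makes the braces vanish. Hence

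$$1+\rho=\exp\left\{\frac{A-2B}{d+4}+O(\varepsilon)\right\}=1+\frac{A-2B}{d+4}+O(\varepsilon).\qquad\square$$

It remains to compute the moments of three kernel averages. Let $v=n^{-1}\lambda^{-d-4}$. By (C3), $v\to0$ and $H=o(\lambda)$.

**Lemma 2.** *Under* (C1)–(C4), *the following hold uniformly for $0\le s\le H$.*

| Statistic | Mean | Variance |
|---|---|---|
| $F(0)$ | $a+\frac12\lambda^2b+o(\lambda^2)$ | $o(v)$ |
| $F''(0)$ | $b+\frac12\lambda^2\Theta+o(\lambda^2)$ | $aR(\nabla^2K)v+o(v)$ |
| $F''(s)-F''(0)$ | $o(\lambda^2)$ | $o(v)$ |

**Proof.** With $D^2K$ the Hessian of $K$, set

$$Q_t(z)=\int u^{\mathsf T}D^2K(z-tu)\,u\,K(u)\,du,\qquad J_s(y)=\partial_s^2\int K_\lambda(y-su)K(u)\,du=\frac{Q_{s/\lambda}(y/\lambda)}{\lambda^{d+2}},$$

so that $Q_0=\nabla^2K$. The three statistics are $n^{-1}\sum_i\phi(x-x_i)$ with $\phi=K_\lambda$, $J_0$ and $J_s-J_0$. Each has mean $f*\phi(x)$. When that mean is bounded, the variance is $n^{-1}f*\phi^2(x)+o(v)$. We first evaluate these convolutions under (C4)(a).

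*Means.* If $q$ is twice differentiable with bounded second derivatives, Taylor's theorem and dominated convergence give

$$q*K_\lambda(x)=q(x)+\tfrac12\lambda^2\nabla^2q(x)+o(\lambda^2).$$

Taking $q=f$ and $q=\nabla^2f$ gives the first two means. Next, $f*J_s(x)$ is the second derivative of $s\mapsto\int(f*K_\lambda)(x-su)K(u)\,du$. This function is even, and its fourth derivative is bounded uniformly in $\lambda$. The third mean is therefore $O(s^2)=o(\lambda^2)$.

*Variances.* The entries of $D^2K$ are square integrable. To see this, take smooth compactly supported cut-offs $0\le\eta\uparrow1$ with uniformly bounded first and second derivatives, and integrate by parts:

$$\int\eta\,(\partial_j\partial_kK)^2=\int K\,\partial_j\partial_k(\eta\,\partial_j\partial_kK)=O(1).$$

Minkowski's inequality, continuity of translation in $L^2$ and dominated convergence now give $R(Q_t-Q_0)\to0$ as $t\to0$. (This device is familiar from integrated bias calculations, e.g. Tsybakov, 2009.) After a change of variables, the three values of $n^{-1}f*\phi^2(x)$ are

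$$v\int G(z)^2f(x-\lambda z)\,dz\qquad\text{with } G=\lambda^2K,\quad Q_0,\quad Q_{s/\lambda}-Q_0 .$$

The variances follow because $f$ is bounded and is continuous at $x$.

*Localization.* Now assume (C4)(b). Multiply $f$ by a smooth cut-off to get a function $0\le g\le f$ that has the global smoothness in (C4)(a) and equals $f$ within some distance $\delta$ of $x$. The convolution calculations above apply to $g$, as they did not use $\int f=1$. Since $\int(f-g)\le1$, it suffices to show that each $\phi(y)$ is $o(\lambda^2)$ uniformly on $\|y\|\ge\delta$.

Outside any fixed ball about the origin, (C4)(b) shows that $K_\lambda$ and its first two derivatives are $O(\lambda^4)$, and that $\partial_s^2K_s=O(s^2)$. This deals with $K_\lambda$ and $J_0$. For $s>0$, take a smooth cut-off $\omega$ equal to one near the origin and zero for $\|z\|\ge\delta/2$. Then for $\|y\|\ge\delta$,

$$J_s(y)=\int\partial_s^2\{K_\lambda(y-su)\omega(su)\}K(u)\,du+\int K_\lambda(y-z)\{1-\omega(z)\}\,\partial_s^2K_s(z)\,dz=O(\lambda^4+s^2),$$

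which is $o(\lambda^2)$. $\square$

To finish, write $\|Z\|_2=(\mathsf EZ^2)^{1/2}$ and $r=(\lambda^4+v)^{1/2}$, which tends to zero. The first two rows of Lemma 2 give

$$\mathsf E[(2B-A)^2]=\lambda^4\left(\frac\Theta b-\frac b{2a}\right)^2+\frac{4aR(\nabla^2K)}{b^2}\,v+o(r^2). \tag{A.1}$$

The third row and Minkowski's inequality give $\|W\|_2=o(r)$.

If $S$ is a sum of independent centred variables, each bounded by $M$, then expanding the fourth power gives

$$\mathsf ES^4\le3(\mathsf{Var}\,S)^2+M^2\,\mathsf{Var}\,S. \tag{A.2}$$

This applies to $A-\mathsf EA$ and $B-\mathsf EB$ with $M=O(n^{-1}\lambda^{-d-2})=O(r)$. As the means are $O(r)$ too, $\|A^2+B^2\|_2=O(r^2)$. Finally $H^2=o(r)$, so $\|\varepsilon\|_2=o(r)$. Lemma 1 now yields

$$(d+4)\|\rho\|_2=\|2B-A\|_2+o(r).$$

Squaring and substituting (A.1) proves (3). $\square$

## Appendix B. Proof of Proposition 1

(i) Let $d=1$, let $f$ be the standard exponential density, and take $x=1$, so that $a=b=e^{-1}$. Choose $\lambda=n^{-2/21}$, which is in the published range. Then $H=O(\lambda^{21/10})$ and $v=\lambda^{11/2}$, and (3) would give $\mathsf E\rho^2=O(\lambda^4)$.

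Let $\zeta\ge0$ be smooth and supported in $[-1,1]$, with $c=\zeta'(0)\ne0$. For $|u|\ge2$ define

$$K(u)=\sum_{m\in\{4,16,64,\dots\}}m^{-4}\zeta\big(m(|u|-m)\big).$$

This has four bounded derivatives, and its fourth moment is at most a multiple of $\sum m^{-1}<\infty$. If $\zeta$ is scaled to be small, we can add an even, smooth, non-negative function supported in $(-2,2)$ so that $K$ has unit mass and unit variance. Then (C1)–(C3) hold.

Consider the subsequence $n=m^{21/2}$ with $m=16,64,\dots$, on which $\lambda=1/m$. For $|y|\le\frac12$ we have $K_\lambda(1+y)=\lambda^3\zeta(y/\lambda^2)$. The function $q=f*K_\lambda$ satisfies

$$q(1+y)=b-by+O(y^2+\lambda^2),\qquad q''=q-K_\lambda+K_\lambda'.$$

The first relation holds because $f(1+y)=b-by+O(y^2)$ on the whole line, and the second because $q'=K_\lambda-q$. Using the bound $q''=O(\lambda^{-2})$ when $|y|>\frac12$, we obtain for all $y$

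$$q''(1+y)=b+c\lambda+O(\lambda^2+|y|/\lambda+y^2/\lambda^2).$$

Hence $\mathsf EF(0)=a+O(\lambda^2)$ and, uniformly for $0\le s\le H$,

$$\mathsf EF''(s)=\int u^2q''(1-su)K(u)\,du=b+c\lambda+o(\lambda).$$

The variances in Lemma 2 remain valid, since these means are bounded and $f$ is bounded and is continuous at $x$. Together with (A.2), this shows that $\|A\|_2$, $\|B-c\lambda/b\|_2$ and $\|\varepsilon\|_2$ are all $o(\lambda)$. By Lemma 1, $\mathsf E\rho^2\sim\{2c\lambda/(5b)\}^2$ along the subsequence, contradicting (3).

(ii) Let $d=2$, $x=0$ and $\lambda=n^{-1/10}$, and let $K$ be Gaussian. Take a density that near the origin equals $a\{1+\|y\|^2+P(y)\}$, where $P(y)=y_1^4y_2^4/\|y\|^4$ and $P(0)=0$. By homogeneity, the fourth partial derivatives of $P$ are bounded away from the origin. Its third partial derivatives vanish on both axes, so all its fourth partial derivatives exist at the origin and are zero there. Thus $b=4a$ and $\Theta=0$.

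The average of $P$ over the circle of radius $t$ is $3t^4/128$, so that of $\nabla^2P$ is $3t^2/8$. Consequently

$$\mathsf EF''(0)=b+\tfrac34a\lambda^2+o(\lambda^2).$$

The rest of Appendix A is unaffected, so (3) holds with $3a/2$ in place of $\Theta$. The coefficient of $\lambda^4$ inside the square brackets is therefore $(13/8)^2$ rather than $4$. Since $v=\lambda^4$, the difference is not absorbed by the remainder. $\square$
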